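# INTERPOLATING RECTANGULAR AND COUPLED PESSIMISM: FEEDBACK COMPLEXITY AND MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Likelihood-based offline reinforcement learning competes with every covered policy by letting one adversarial model respond to the whole policy. Rectangular planning gives up this coupling in exchange for a Bellman recursion. We determine how much coupling must be restored.

We let a Bellman-recursive planner receive $B$ bits computed from the entire problem. The bits may encode adversarial models, simulated trajectories, or tuned multipliers. With $M$ candidate models, $A$ actions, effective horizon $H$, and $n$ samples, the minimax regret is

$$\Theta\Big(\min\Big\{1,\ \frac{H\log A\,\log M}{B\,\log n}\Big\}\Big)$$

over a range of sample sizes from polynomial to exponential. Feedback therefore improves accuracy linearly, while data improves it only logarithmically.

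The optimal method alternates ordinary planning with one simulated trajectory. It recovers the coupled statistical guarantee to accuracy $\epsilon$ in $O(\log M/\epsilon)$ passes, without minimizing return over models. When feedback consists of worst-case models, $H\log A/\epsilon$ rounds are necessary and sufficient, up to a factor of order $\log n$.

## 1 INTRODUCTION

Pessimism allows offline reinforcement learning (RL) to succeed when the data cover only one good policy (Jin et al., 2021; Xie et al., 2021). For a shared class of transition models, Constrained Pessimistic Policy Optimization (CPPO) needs a sample size logarithmic in the size of the class (Uehara & Sun, 2023). Its objective, however, has no Bellman recursion.

Anonymous (2027) relaxes the likelihood region of CPPO to its rectangular hull, plans by robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005), and bounds the resulting loss. That work also points to intermediate designs, which would retain selected couplings or track a budget. Other algorithms alternate a Bellman computation with a global adversary (Xie et al., 2021; Zanette et al., 2021; Rigter et al., 2022). All of these give the recursion some information that it could not compute by itself.

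How much such information is needed, and how far can more data substitute for it? We measure it in bits and place no restriction on how the bits are computed.

Our main result is an **exchange rate between feedback and data**, sharp up to universal constants (Theorem 1). With polynomially many samples, the planner must receive roughly $H$ times as many bits as it would take to name the true model. Hyperparameter tuning, one repaired adversary, or a budget variable cannot supply that much (Corollary 4).

The matching algorithm penalizes disagreement among likelihood-feasible models. After each planning pass it simulates one trajectory and increases the weight of the models that disagree along it (Theorem 2). A second algorithm uses the worst-case adversary of CPPO and needs $O(H\log A/\epsilon)$ rounds (Theorem 3). Standard pessimistic actor–critic analyses give $O(H^2\log A/\epsilon^2)$ rounds in the same normalization.

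## 2 The shared likelihood region and the feedback model

Consider a finite discounted Markov decision process with states $\mathcal S$, actions $\mathcal A$, known rewards $r\in[0,1]$, and known initial distribution $\mu$. Put $H=1/(1-\gamma)$. A row is a pair $i=(s,a)$. Let $d_P^\pi$ be the normalized discounted occupancy of policy $\pi$ under kernel $P$. Returns are normalized, so $J_P^\pi=\sum_i d_P^\pi(i)r(i)\in[0,1]$. Logarithms are natural unless marked.

The true kernel $P^\star$ lies in a known finite class $\mathcal M$. The data are $n$ independent pairs $(i,x)$ with $i\sim\rho$ and $x\sim P_i^\star$. A comparator $\pi^\dagger$ is *$C$-covered* if $d_{P^\star}^{\pi^\dagger}\le C\rho$. The regret of $\widehat\pi$ is $J_{P^\star}^{\pi^\dagger}-J_{P^\star}^{\widehat\pi}$.

Let $\widehat P$ maximize the log likelihood $\ell$ over $\mathcal M$. For a failure level $\beta\in(0,1)$, define

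$$\mathcal U_b=\{P\in\mathcal M:\ell(\widehat P)-\ell(P)\le b\},\qquad b=\log\frac{2|\mathcal M|}{\beta},\qquad \zeta=\frac{3b}{n}.\tag{1}$$

The coupled objective is $J_{\rm LR}^\pi=\min_{P\in\mathcal U_b}J_P^\pi$. Its maximizer has regret $O(H\sqrt{C\zeta})$ with probability at least $1-\beta$ (Uehara & Sun, 2023). This is the guarantee we want to recover.

A *planner* maps $(\mathcal M,\rho,\mu,\gamma,r)$, the data, and a random seed to a policy. The policy may depend on past states and actions. A set $Z\subseteq\mathcal S$ is *closed* if no action leaves it under any model in $\mathcal M$.

**Recursive planners.** A planner is *recursive* if, for every closed $Z$, changing rewards outside $Z$ does not change its action distribution at any history ending in $Z$.

This is the property shared by Bellman recursions, since the equations on a closed set involve only that set's rewards. With fixed tie-breaking, it holds for planning on the rectangular hull, for value iteration with row bonuses, and for behavior-regularized backups. A recursive planner may use the data and the model class in any way, with unlimited computation.

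**Learners with feedback.** A *$B$-bit learner* first computes a message with at most $2^B$ possible values. The message is an arbitrary function of all the planner's inputs, including the full reward function. The learner then runs a planner that is recursive for each fixed message.

The rectangular hull needs no message. An iterative method fits this definition by taking the transcript of its global updates as the message. For large enough $B$, the definition includes CPPO itself.

Let $\mathrm{Reg}(n,B)$ be the smallest worst-case expected regret of a $B$-bit learner. The worst case ranges over problems with horizon $H$, $|\mathcal A|\le A$, $|\mathcal M|\le M$, and a $C$-covered comparator.

## 3 What limited coupling costs

### 3.1 Feedback and data obey one exchange rate

**Theorem 1 (Minimax regret with limited feedback).** *Let $A\ge256$, $M\ge3$, and $B\ge1$ be integers, and let $C\ge A^2$. Suppose that*

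$$(BHC\log M)^8\ \le\ n\ \le\ \min\{M,A^H\}^{1/4000}.\tag{2}$$

*There are universal constants $c_1,c_2>0$ such that*

$$c_1\Phi\le\mathrm{Reg}(n,B)\le c_2\Phi,\qquad \Phi=\min\Big\{1,\ \frac{H\log A\,\log M}{B\,\log n}\Big\}.\tag{3}$$

*The lower bound allows knowledge of $\rho$ and $C$. The upper bound uses neither and returns a stationary policy.*

For example, fix $A$ and $C$, take $\log M$ proportional to $H$, and let $B$ be polynomial in $H$. Then (2) runs from polynomial to exponential sample sizes. Across this range the coupled guarantee decreases as $n^{-1/2}$. With a fixed message length, **squaring the sample size is worth only as much as doubling the message**.

Some upper limit on $n$ is necessary, because a learner with no message has regret at most $5H\sqrt{CM\zeta}$ (Appendix A). The content of Theorem 1 is the dependence on $B$ before that bound becomes useful.

The lower bound uses the following mechanism. At every step, earning the reward leaves a small trace in the state. The trace's location is specified only by that step's reward function. The next action can wipe the trace if it knows the location. The comparator always wipes it and so remains covered.

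Traces left throughout a window of about $\log n/\log A$ steps lead to states that the data never reach. A model needs to describe only one window to place a failure there, so each window can hide about $\log M$ bits. There are about $H\log A/\log n$ windows, and the data do not reveal which one is faulty. The message must therefore describe a constant fraction of *all* of them. Independent copies of the construction give the dependence on accuracy. Appendix C gives the proof.

### 3.2 One simulated trajectory per pass attains the rate

A *halting policy* $\sigma$ is a stationary policy with an extra choice, halt, that ends the process with no further reward. Its completion $\bar\sigma$ replaces halt by a fixed action. Rewards are nonnegative, so $J_P^{\bar\sigma}\ge J_P^\sigma$ for every $P$.

A *rollout* draws $N\ge1$ with $\mathbb P(N>t)=\gamma^t$. It then runs $\sigma$ in $\widehat P$ from $\mu$ for $N$ decisions, or until it halts. Write $\tau$ for the list of rows used and $\mathbb E^\sigma$ for expectation over rollouts. For any function $f$ on rows,

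$$\mathbb E^\sigma\sum_{i\in\tau}f(i)=H\sum_i d_{\widehat P}^\sigma(i)f(i).\tag{4}$$

Define row disagreement, total disagreement, and capped disagreement by

$$\delta_P(i)=\mathrm{TV}(P_i,\widehat P_i),\qquad S_P(\tau)=\sum_{i\in\tau}\delta_P(i),\qquad L_P(\tau)=\min\{1,S_P(\tau)\}.$$

For row prices $\psi\ge0$, let $v_\psi\in[0,1]^{\mathcal S}$ solve the ordinary Bellman equation

$$v(s)=\max\Big\{0,\ \max_a\big[(1-\gamma)(r(s,a)-\psi(s,a))+\gamma\widehat P_{sa}^\top v\big]\Big\}.\tag{5}$$

The zero in (5) corresponds to halting.

**Algorithm 1 (Rollout pricing).** Fix $k\ge1$ and $\eta>0$, and put $\lambda=2(e^\eta-1)/\eta$. For $j=1,\dots,k$:

1. Form the distribution $w_j(P)\propto\exp\big(\eta\sum_{l<j}L_P(\tau_l)\big)$ on $\mathcal U_b$.
2. Solve (5) with $\psi_j=\lambda H\sum_Pw_j(P)\delta_P$, and let $\sigma_j$ be greedy.
3. Draw one rollout $\tau_j$ of $\sigma_j$.

Return $\bar\sigma_j$ for a uniformly random $j$.

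**Theorem 2 (Rollout pricing).** *Against every $C$-covered comparator, Algorithm 1 has expected regret at most*

$$\frac{2\log|\mathcal M|}{k\eta}+5e^\eta H\sqrt{C\zeta}+\beta.\tag{6}$$

With $\eta=1$, the algorithm recovers the order of the coupled guarantee, up to an additive $\epsilon+\beta$, after $\lceil2\log|\mathcal M|/\epsilon\rceil$ passes. This count does not depend on the horizon or on the numbers of states and actions.

More data permits a more aggressive update. Taking $\eta$ proportional to $\log n$ produces the logarithm in (3). Given the shared seed, a rollout is determined by its actions, so it costs $O(H\log A)$ bits on average. Appendices B.1 and B.2 prove Theorem 2 and the upper bound in Theorem 1.

### 3.3 A worst-case adversary needs only linearly many rounds

Feedback can instead come from the inner problem of CPPO. For a row payoff $g$, let $\mathrm{soft}(g)$ be the halting policy $\sigma(a\mid s)\propto e^{Q(s,a)}$, where

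$$Q(s,a)=g(s,a)+\gamma\widehat P_{sa}^\top V,\qquad Q(s,\mathrm{halt})=0,\qquad V(s)=\log\frac{\sum_{a\in\mathcal A\cup\{\rm halt\}}e^{Q(s,a)}}{|\mathcal A|+1}.\tag{7}$$

This system defines a $\gamma$-contraction in $V$. For $j=1,\dots,k$, set

$$\sigma_j=\mathrm{soft}\Big(\frac{j}{4H}\,r-\sum_{l<j}\delta_{P_l}\Big),\qquad P_j\in\arg\min_{P\in\mathcal U_b}J_P^{\bar\sigma_j}.\tag{8}$$

Return the $\bar\sigma_j$ with the largest coupled value.

**Theorem 3 (Planning against a likelihood adversary).** *With probability at least $1-\beta$, the output of (8) has regret at most*

$$\frac{4H\log(|\mathcal A|+1)}{k}+9H\sqrt{C\zeta}\tag{9}$$

*against every $C$-covered comparator.*

The reward is the same in every round, so the planner can include it before the adversary moves. Only the nonnegative disagreement penalty arrives afterward. This asymmetry gives the rate $1/k$ (Appendix B.3).

## 4 From a message bound to limits on planning schemes

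Theorem 1 does not restrict how the message is produced. It therefore gives lower bounds for whole families of algorithms.

**Corollary 4 (Adversaries, rollouts, and augmented states).** *Assume the hypotheses of Theorem 1 for the indicated $B$. There is a universal $c>0$ for which the following hold.*

*(a) A recursive planner given $k$ models from $\mathcal M$, selected by any rule from its inputs, has worst-case expected regret at least $c\min\{1,H\log A/(k\log n)\}$. Here $B=\lceil k\log_2M\rceil$.*

*(b) Suppose a learner alternates recursive planning with simulation in models from $\mathcal M$, and its only feedback is $k$ simulated trajectories in total. Its worst-case expected regret is at least $c\min\{1,\log M/(k\log n)\}$. Here $B=\lceil kH\log_2A\rceil$.*

*(c) The lower bound in (3) persists if the policy also rewrites a register of at most $\log A\log M/(2000\log n)$ bits at every step, using a recursive rule.*

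Table 1 collects the resulting rates.

| Feedback to the planner | Lower bound | Upper bound |
|---|---|---|
| $B$ arbitrary bits | $\dfrac{H\log A\log M}{B\log n}$ | the same (Theorem 1) |
| $k$ simulated trajectories | $\dfrac{\log M}{k\log n}$ | the same (Theorem 2) |
| $k$ worst-case models | $\dfrac{H\log A}{k\log n}$ | $\dfrac{H\log A}{k}$ (Theorem 3) |

Table 1: **Regret under three forms of feedback.** Entries hold in the range (2), omit universal constants, and are capped at one.

Part (a) applies to any procedure that collects adversarial models and then runs Bellman computations with them. Examples are planning on their rectangular hull, penalizing their disagreement, and statewise policy updates based on their action values. With polynomial data, a constant number of models leaves constant regret as $H$ grows.

Part (c) covers state augmentation by a remaining budget. When $\log M\gg\log H\log n$, a budget variable with polynomially many levels in $H$ does not change the rate.

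## 5 Discussion and conclusions

For shared models, coupling is a statistical resource that can be measured. Within the range (2), accuracy $\epsilon$ costs on the order of $H\log A\log M/(\epsilon\log n)$ bits, and simulated trajectories are an optimal way to supply them.

The lower bound concerns information, not running time, and its instances have very large state spaces. It does not apply to unrestricted tabular models with polynomially many states, where row-wise pessimism is already nearly minimax optimal (Li et al., 2024).

Algorithm 1 must average over the likelihood region, and Theorem 3 assumes access to the coupled minimization. A factor of order $\log n$ remains open for worst-case models. The numerical constants have not been optimized. Appendix D separates the inherited tools from the new results.

## A Likelihood calibration and simulation bounds

The first lemma is the standard finite-class likelihood bound (Zhang, 2006; Uehara & Sun, 2023). We prove it to fix constants.

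**Lemma 5 (Calibration).** *With probability at least $1-\beta$, the following event $\mathcal E$ holds: $P^\star\in\mathcal U_b$, and $\sum_i\rho_i\mathrm{TV}(P_i,P_i^\star)^2\le\zeta$ for every $P\in\mathcal U_b$.*

*Proof.* Put $\Lambda_P=e^{\ell(P)-\ell(P^\star)}$ and $h_P=\sum_i\rho_i\sum_x\big(\sqrt{P_i(x)}-\sqrt{P_i^\star(x)}\big)^2$. Then $\mathbb E\Lambda_P\le1$ and $\mathbb E\sqrt{\Lambda_P}=(1-h_P/2)^n\le e^{-nh_P/2}$.

By Markov's inequality and a union bound, with probability at least $1-\beta$ every $P\in\mathcal M$ satisfies

$$\log\Lambda_P\le b,\qquad \tfrac12\log\Lambda_P\le b-\tfrac12nh_P.$$

The first inequality gives $P^\star\in\mathcal U_b$. Every $P\in\mathcal U_b$ has $\log\Lambda_P\ge-b$, so the second gives $h_P\le3b/n$. Finally, $\mathrm{TV}(p,q)^2\le\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. □

**Lemma 6 (A covered comparator can afford the prices).** *On $\mathcal E$, let $d=d_{P^\star}^{\pi^\dagger}\le C\rho$. Then $\sum_id(i)\delta_P(i)^2\le4C\zeta$ for every $P\in\mathcal U_b$. For every $\psi\ge0$,*

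$$\mu^\top v_\psi\ge J_{P^\star}^{\pi^\dagger}-\sum_id(i)\psi(i)-H\sqrt{C\zeta}.$$

*In particular, if $\psi=\lambda H\sum_Pw(P)\delta_P$ for some $\lambda\ge0$ and some distribution $w$ on $\mathcal U_b$, then*

$$\mu^\top v_\psi\ge J_{P^\star}^{\pi^\dagger}-(2\lambda+1)H\sqrt{C\zeta}.\tag{10}$$

*Proof.* The first claim follows from Lemma 5 and the triangle inequality, since $\widehat P\in\mathcal U_b$.

Put $v=v_\psi$. Because $v\in[0,1]^{\mathcal S}$, equation (5) gives, for each $i=(s,a)$,

$$v(s)-\gamma P_i^{\star\top}v\ge(1-\gamma)(r(i)-\psi(i))-\delta_{P^\star}(i).$$

Average over $d$. The left side becomes $(1-\gamma)\mu^\top v$ by the occupancy flow equation. Also $\sum_id(i)\delta_{P^\star}(i)\le\sqrt{C\zeta}$ by Cauchy–Schwarz and Lemma 5. This proves the second claim. Inequality (10) then follows from $\sum_id(i)\delta_P(i)\le2\sqrt{C\zeta}$. □

The usual simulation lemma involves $S_P$. We need its capped version, which follows from a stopping argument of the type used by Lenglart (1977).

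**Lemma 7 (Capped simulation bound).** *For every kernel $P$ and halting policy $\sigma$,*

$$J_P^{\bar\sigma}\ge J_{\widehat P}^\sigma-2\,\mathbb E^\sigma L_P.$$

*Proof.* The normalized return of $\sigma$ is the expected reward of its $N$th decision, counted as zero after halting. Run $\sigma$ under $\widehat P$ and under $P$ with the same $N$ and the same initial state. While the runs agree, use the same decisions and couple successors maximally. The two returns differ by at most the probability that the runs separate.

Let $i_0,i_1,\dots$ be the rows of the $\widehat P$-run. Let $F_t$ be the event that $i_t$ exists and $\sum_{l\le t}\delta_P(i_l)\le1$. This event is determined before the transition out of $i_t$. Given the past, the runs first separate at that transition with probability at most $\delta_P(i_t)$. Hence

$$\mathbb P(\text{separation})\le\mathbb E^\sigma\sum_t\mathbf 1_{F_t}\delta_P(i_t)+\mathbb P(S_P>1).$$

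Each term on the right is at most $\mathbb E^\sigma L_P$. Finally, $J_P^{\bar\sigma}\ge J_P^\sigma$. □

**The learner with no message.** Take $\psi=2H\max_{P\in\mathcal U_b}\delta_P$ and a greedy $\sigma$. On $\mathcal E$, Lemma 7 and (4) give $J_{P^\star}^{\bar\sigma}\ge\mu^\top v_\psi$. Since $\max_P\delta_P^2\le\sum_P\delta_P^2$, Lemma 6 bounds the regret by $5H\sqrt{CM\zeta}$.

## B Upper bounds with limited feedback

### B.1 Proof of Theorem 2

Fix a dataset in $\mathcal E$. Let $W_j=\sum_{P\in\mathcal U_b}\exp\big(\eta\sum_{l<j}L_P(\tau_l)\big)$. For $x\in[0,1]$ we have $e^{\eta x}\le1+(e^\eta-1)x$. Therefore

$$\log\frac{W_{j+1}}{W_j}\le(e^\eta-1)\sum_Pw_j(P)S_P(\tau_j).$$

We have $W_1\le|\mathcal M|$, and $W_{k+1}$ contains the term for $P^\star$. Summing over $j$ and multiplying by $2/\eta$ gives

$$2\sum_jL_{P^\star}(\tau_j)\le\frac{2\log|\mathcal M|}{\eta}+\lambda\sum_j\sum_Pw_j(P)S_P(\tau_j).\tag{11}$$

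Given the earlier rollouts, $w_j$ and $\sigma_j$ are fixed. By (4) and the greediness of $\sigma_j$,

$$\lambda\sum_Pw_j(P)\,\mathbb E^{\sigma_j}S_P=\sum_id_{\widehat P}^{\sigma_j}(i)\psi_j(i)=J_{\widehat P}^{\sigma_j}-\mu^\top v_{\psi_j}.$$

Take expectations in (11) and apply Lemma 7:

$$\frac1k\sum_j\mathbb EJ_{P^\star}^{\bar\sigma_j}\ \ge\ \frac1k\sum_j\mathbb E\big[J_{\widehat P}^{\sigma_j}-2L_{P^\star}(\tau_j)\big]\ \ge\ \frac1k\sum_j\mathbb E\,\mu^\top v_{\psi_j}-\frac{2\log|\mathcal M|}{k\eta}.$$

Now use (10). Since $\lambda\le2e^\eta$, we have $2\lambda+1\le5e^\eta$. The complement of $\mathcal E$ contributes at most $\beta$. □

### B.2 Proof of Theorem 1: upper bound

Take $\beta=1/n$, $\eta=\frac18\log n$, and $k=\lfloor B/(3H\log A)\rfloor$. If $k=0$, then $\Phi=1$ by (2) and there is nothing to prove. Otherwise $k\ge B/(6H\log A)$.

**Encoding.** The seed supplies the output index, the lengths $N_1,\dots,N_k$, the initial states, and the transition noise of all rollouts. If $\sum_jN_j>2kH$, the learner returns a fixed policy. Each $N_j$ has mean $H$ and variance at most $H^2$, so this happens with probability at most $1/k$.

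Otherwise the learner runs Algorithm 1, and its message is the list of decisions made in the rollouts, padded to length $\lfloor2kH\rfloor$. For $A\ge256$ we have $2\log_2(A+1)\le3\log A$. There are therefore at most $(A+1)^{2kH}\le2^B$ messages.

Given a message and the seed, the planner replays the rollouts and computes the selected prices $\psi_j$ without using rewards. It then solves (5) with fixed tie-breaking. This planner is recursive.

**Regret.** By (2), $b\le2\log M$ and $H\sqrt{C\log M}\le n^{1/8}$. The last two terms of (6) thus sum to at most $14n^{-1/4}$. Also $\Phi\ge1/B\ge n^{-1/8}$ and $\log M\ge\log n$. The expected regret is at most

$$\frac{16\log M}{k\log n}+\frac1k+14\Phi\ \le\ 102\,\frac{H\log A\log M}{B\log n}+14\Phi.$$

Regret never exceeds one, so $c_2=116$ suffices. □

### B.3 Proof of Theorem 3

Let $\sigma_0$ be uniform on $\mathcal A\cup\{\mathrm{halt}\}$. Write $\mathrm{KL}(\sigma\|\sigma')$ for the relative entropy between complete rollout laws, including halting decisions. Since $\mathbb EN=H$, every $\sigma$ satisfies $\mathrm{KL}(\sigma\|\sigma_0)\le H\log(|\mathcal A|+1)$.

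For $V$ as in (7), every halting policy satisfies

$$\mathbb E^\sigma\sum_{i\in\tau}g(i)-\mathrm{KL}(\sigma\|\sigma_0)=\mu^\top V-\mathrm{KL}(\sigma\|\mathrm{soft}(g)).\tag{12}$$

To see this, note that $\log(\mathrm{soft}(g)/\sigma_0)=Q-V$. The difference of the two divergences is therefore the expected sum of $Q-V$ over the decisions made. That sum telescopes to $\mathbb E^\sigma\sum_{i\in\tau}g(i)-\mu^\top V$.

Define

$$\Psi_j(\sigma)=\frac j4J_{\widehat P}^\sigma-\sum_{l<j}\mathbb E^\sigma S_{P_l}-\mathrm{KL}(\sigma\|\sigma_0),\qquad \Gamma_j=\max_\sigma\big[\Psi_j(\sigma)-\mathbb E^\sigma S_{P_j}\big],$$

with $\Gamma_0=0$. These definitions give $\Psi_j(\sigma_j)\le\Gamma_{j-1}+\frac14J_{\widehat P}^{\sigma_j}$.

By (4) and (12), $\Psi_j(\sigma)=\Psi_j(\sigma_j)-\mathrm{KL}(\sigma\|\sigma_j)$. The Gibbs variational inequality then gives

$$\Gamma_j\le\Psi_j(\sigma_j)+\log\mathbb E^{\sigma_j}e^{-S_{P_j}}\le\Psi_j(\sigma_j)-\tfrac12\mathbb E^{\sigma_j}L_{P_j}.$$

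The second step uses $e^{-x}\le1-\frac12\min\{1,x\}$ for $x\ge0$. Combining these bounds with Lemma 7,

$$\Gamma_j-\Gamma_{j-1}\le\tfrac14\big(J_{\widehat P}^{\sigma_j}-2\mathbb E^{\sigma_j}L_{P_j}\big)\le\tfrac14J_{P_j}^{\bar\sigma_j}=\tfrac14J_{\rm LR}^{\bar\sigma_j}.$$

Thus $\max_jJ_{\rm LR}^{\bar\sigma_j}\ge4\Gamma_k/k$.

Put $\psi=(4H/k)\sum_{l\le k}\delta_{P_l}$. Evaluating the maximum that defines $\Gamma_k$ at a greedy policy for $v_\psi$ gives

$$\frac{4\Gamma_k}{k}\ge\mu^\top v_\psi-\frac{4H\log(|\mathcal A|+1)}{k}.$$

On $\mathcal E$, apply (10) with $\lambda=4$ and use $J_{P^\star}^\pi\ge J_{\rm LR}^\pi$. □

## C A lower bound for every feedback rule

### C.1 Parameters and construction

Assume the hypotheses of Theorem 1. Set

$$q=\Big\lfloor\frac A{16}\Big\rfloor,\quad u=\Big\lceil\frac{8\log n}{\log q}\Big\rceil,\quad G=\Big\lfloor\frac H{4u}\Big\rfloor,\quad T=Gu,\quad D=\lfloor M^{1/(2u)}\rfloor,\quad R=\Big\lceil\frac{32B}{T\log D}\Big\rceil.$$

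The construction has $R$ copies. Each copy has a tape of $T$ blocks, divided into $G$ windows of $u$ consecutive blocks. A block consists of $D$ symbols from $\mathbb Z_q$.

We have $q\ge16$, $\log q\ge\frac13\log A$, and $n\ge A$. Hence $u\le25\log n/\log A\le H/160$. It follows that

$$\frac H8\le T\le\frac H4,\qquad \gamma^{T+2}\ge\frac12,\qquad \log D\ge\frac{\log A\log M}{100\log n}\ge40\log A.\tag{13}$$

In particular, $R\le B$.

**States and actions.** There are two absorbing states, $\top$ and $\bot$. Every other state is a tuple $(y,t,x,\chi)$, consisting of:

- a copy $y\in[R]$;
- a layer $t\in\{0,\dots,T+1\}$;
- a tape $x=(x_0,\dots,x_{T-1})$ with each block in $\mathbb Z_q^D$;
- a coloring $\chi:[D]\to[16]$.

The initial distribution is uniform on layer zero. An action is a pair $(a,e)\in\mathbb Z_q\times[16]$, so $|\mathcal A|\le A$.

**The reference kernel $P^0$.** From layer $t\le T$, the process moves to layer $t+1$ of the same copy, with three changes:

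1. If $t\le T-1$, add $a$ to every coordinate of block $x_t$.
2. If $t\ge1$, replace each coordinate of block $x_{t-1}$ that has color $e$ by an independent uniform symbol.
3. Draw a new uniform coloring.

From layer $T+1$, it moves to $\top$ or $\bot$ with equal probability.

Let $\rho$ be the occupancy of the uniform policy under $P^0$. It is uniform on the rows of each layer.

**The model class.** Choose a copy, a window, and a position $\vartheta_t\in[D]$ for each block $t$ in that window. A last-layer state is *faulty* for this choice if it belongs to the chosen copy and $x_t(\vartheta_t)=0$ for at least $u/2$ blocks of the window. The corresponding model sends faulty states to $\bot$ and agrees with $P^0$ elsewhere.

Let $\mathcal M$ contain these models and $P^0$. Since $RG\le BH\le M^{1/4000}$ and $D^u\le\sqrt M$, we have $|\mathcal M|\le RGD^u+1\le M$.

For a uniform tape, the window condition has probability

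$$p\le2^uq^{-u/2}\le q^{-u/4}\le n^{-2}.\tag{14}$$

**Rewards and the true model.** Choose *keys* $\theta=(\theta_t^y)\in[D]^{R\times T}$. In copy $y$ and layer $t\le T-1$, the reward is $\mathbf 1\{x_t(\theta_t^y)+a=0\}$. The reward is one at $\top$ and zero everywhere else.

The true model is specified by a copy $y^\star$ and a window $z^\star$. It uses the keys of that copy and window as its positions. The objects $\mathcal M$, $\rho$, and $\mu$ do not depend on $(\theta,y^\star,z^\star)$.

Put $J_{\max}=1-\gamma^T+\frac12\gamma^{T+2}$. Every policy satisfies

$$J_{\max}-J_{P^\star}^\pi=(1-\gamma)\sum_{t<T}\gamma^t\,\mathbb P(\text{no reward at }t)+\tfrac12\gamma^{T+2}\,\mathbb P(\text{faulty}).\tag{15}$$

### C.2 A covered comparator

**Lemma 8.** *Every instance above has an $A^2$-covered policy with return at least $J_{\max}-p/R$.*

*Proof.* In copy $y$, choose $a=-x_t(\theta_t^y)$ when $t\le T-1$. Choose $e=\chi(\theta_{t-1}^y)$ when $1\le t\le T$. Other choices are arbitrary. This policy earns all $T$ rewards.

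The shift turns a uniform block into one that is uniform conditional on a zero at its key. The next step resamples a set of coordinates that contains the key and is independent of the tape. This makes the block uniform again.

By induction, at every layer the blocks and the coloring are independent given the copy. All are uniform, except for at most one block conditioned on one symbol. The state density relative to the uniform policy is therefore at most $q$. At the absorbing states it is at most two. The row density is at most $q\cdot16q\le A^2$.

At layer $T+1$ the tape is uniform, so the faulty probability is $p/R$. Apply (15). □

### C.3 A short message cannot locate many keys

Write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 9 (Guessing a color).** *Let $\nu$ be a distribution on $[D]$ with entropy deficit $\kappa=\log D-\mathrm{Ent}(\nu)$. For a uniform coloring $\chi$,*

$$\mathbb E\max_e\nu(\chi^{-1}(e))\le\frac1{16}+D^{-1/4}+\frac{2(\kappa+\log2)}{\log D}.$$

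*Proof.* Let $F=\{j:\nu(j)>D^{-1/2}\}$, so $|F|\le\sqrt D$. Conditioning on membership in $F$ gives

$$\mathrm{Ent}(\nu)\le\log2+\big(1-\tfrac12\nu(F)\big)\log D.$$

Thus $\nu(F)\le2(\kappa+\log2)/\log D$.

Each variable $X_e=\nu(\chi^{-1}(e)\setminus F)$ has mean at most $1/16$ and variance at most $D^{-1/2}/16$. Hence

$$\mathbb E\max_eX_e\le\frac1{16}+\Big(\sum_e\operatorname{Var}X_e\Big)^{1/2}\le\frac1{16}+D^{-1/4}.$$

Adding $\nu(F)$ proves the claim. □

Fix a $B$-bit learner and consider the following *reference experiment*. Draw $\theta$ uniformly. Give the learner the corresponding rewards and data generated by $P^0$. Then run its policy once in each of the $R$ copies, under $P^0$.

Call the key $\theta_t^y$ *wiped* if the color chosen at layer $t+1$ of copy $y$ is the current color of that key.

**Lemma 10.** *In the reference experiment, the expected fraction of wiped keys is at most $1/6$.*

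*Proof.* Let $\omega$ contain the data, the seed, the initial tapes, all colorings, all replacement symbols, and the random variables used to sample actions. Draw these in advance, independently of $\theta$.

Let $\Xi_t$ consist of the message and all actions at layers at most $t$, in all copies. Let $\theta_{>t}$ consist of the keys of later blocks, in all copies. Write $\chi_{t+1}^y$ for the coloring at layer $t+1$ of copy $y$. We use two facts.

*First, the action at layer $t+1$ is a function of $(\omega,\Xi_t,\theta_{>t})$.* The history is determined by $(\omega,\Xi_t)$, because $P^0$ does not involve the keys. The layers from $t+1$ onward, together with the absorbing states, form a closed set whose rewards depend only on $\theta_{>t}$. The claim now follows from recursiveness for the given message.

*Second, the posterior law $\nu_t^y$ of $\theta_t^y$ given $(\omega,\Xi_t,\theta_{>t})$ is independent of $\chi_{t+1}^y$.* This coloring is independent of $\theta$ and of the rest of $\omega$, and it is not used in producing $\Xi_t$.

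By the first fact, the conditional probability of wiping $\theta_t^y$ is at most the largest $\nu_t^y$-mass of a color class of $\chi_{t+1}^y$. By the second, Lemma 9 applies to this mass.

It remains to bound the average entropy deficit. Apply the chain rule in decreasing order of $t$, and use that conditioning reduces entropy:

$$\sum_{y,t}\mathrm{Ent}(\theta_t^y\mid\omega,\Xi_t,\theta_{>t})\ge\mathrm{Ent}(\theta\mid\omega,\Xi_{T-1})\ge RT\log D-B\log2-RT\log A.$$

The last step holds because $\Xi_{T-1}$ takes at most $2^BA^{RT}$ values. The expected fraction of wiped keys is therefore at most

$$\frac1{16}+D^{-1/4}+\frac{2\log(2A)}{\log D}+\frac{2B\log2}{RT\log D}.\tag{16}$$

By (13) and the choice of $R$, the last three terms are at most $0.001$, $0.057$, and $0.044$. The total is below $1/6$. □

The term involving $\log A$ accounts for a policy that uses its own actions to signal to later layers.

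### C.4 Proof of Theorem 1: lower bound

In the reference experiment, define three expected fractions, each averaged over copies:

- $f_1$, the fraction of the $T$ rewards that are missed;
- $f_2$, the fraction of keys that are wiped;
- $f_3$, the fraction of windows in which at least half of the keys hold a zero on the final tape.

If a step is rewarded and its key is not wiped, that key holds a zero on the final tape. In a window not counted by $f_3$, more than half of the steps are therefore missed or wiped. Hence $1-f_3\le2(f_1+f_2)$. Lemma 10 gives $f_2\le1/4$, so

$$2f_1+f_3\ge\tfrac12.$$

Now draw $(y^\star,z^\star)$ uniformly and independently of the reference experiment. All models agree with $P^0$ before the final transition. The process starts in copy $y^\star$ with probability $1/R$, so the average faulty probability is $f_3/R$. By (13) and (15), the learner's average shortfall from $J_{\max}$ is at least

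$$\frac T{2H}f_1+\frac{f_3}{4R}\ \ge\ \frac{2f_1+f_3}{32R}\ \ge\ \frac1{64R}.$$

This calculation used data from $P^0$. The true model differs from $P^0$ only on rows of total $\rho$-mass at most $p/R$. The two dataset laws thus differ by at most $np/R$ in total variation. Replacing the reference data by true data changes the expected return by at most that amount.

By Lemma 8, (14), and $n\ge256$, the average regret is at least

$$\frac1R\Big(\frac1{64}-(n+1)p\Big)\ge\frac1{128R}.$$

Some instance has at least this expected regret. Finally, (13) gives

$$\frac1R\ge\frac12\min\Big\{1,\frac{T\log D}{32B}\Big\}\ge\frac{\Phi}{51200}.$$

Thus $c_1=10^{-7}$ suffices. □

The proof uses recursiveness only for unions of complete later layers with the absorbing states. It therefore also covers backward fitted methods that share a function approximator within each layer.

### C.5 Proof of Corollary 4

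For (a), use the list of models as the message.

For (b), work on the instances above and place the simulation noise in the seed. Each trajectory is determined by its first $T+2$ actions. Its rewards need one further bit per step. Later actions occur in absorbing states and can be reproduced from the history and the seed without knowing any keys. Since $(T+2)\log_2(2A)\le H\log_2A$, the stated message length suffices.

For (c), let the register have $w$ bits, and include its successive contents in $\Xi_t$. Both facts in the proof of Lemma 10 remain true, and (16) increases by $2w\log2/\log D$. By (13), $w\le(\log D)/20$, so the increase is at most $0.07$. Hence $f_2\le1/4$ still holds, which is all that Appendix C.4 requires. □

## D Proof dependencies and related work

**Inherited tools.** Disagreement penalties and halting appear in model-based offline RL (Yu et al., 2020; Kidambi et al., 2020). The potential in Appendix B.1 is that of exponential weights (Freund & Schapire, 1997). Repricing after each routed path is familiar from online routing (Aspnes et al., 1997). Large reweighting steps reduce round counts in variants of Clarkson's algorithm (Clarkson, 1995; Assadi et al., 2019). Appendix B.3 combines entropy-regularized planning (Neu et al., 2017) with a be-the-leader argument (Kalai & Vempala, 2005).

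Recursiveness is a form of consequentialism in decision theory (Machina, 1989). The entropy calculation in Lemma 10 follows the pattern of one-way communication bounds for indexing (Kremer et al., 1999). The idea that decisions made without upstream information can concentrate traffic comes from lower bounds for oblivious routing (Azar et al., 2004).

**Closest results.** Jiang & Xie (2025, Section 4.5) ask whether single-policy coverage can be exploited with simpler computational oracles, and discuss pointwise pessimism as one route. Table 2 compares our results with the nearest work.

| Work | Core result | Relation to this paper |
|---|---|---|
| Anonymous (2027) | Error bounds for the rectangular hull of a likelihood region | Analyzes one planner without feedback. We optimize over all recursive planners and all messages. |
| Uehara & Sun (2023) | Statistical guarantee for the coupled objective | Supplies the target recovered by Theorems 2 and 3. |
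| Xie et al. (2021); Zanette et al. (2021) | Optimization error of order $H\sqrt{\log A/k}$ with pessimistic value critics | With a model class, Theorem 3 gives $H\log A/k$, and Corollary 4 nearly matches it. |
| Tran et al. (2026) | Pointwise bonuses can be excessive in sparse models | Concerns a particular form of value iteration. Our lower bound also covers iterative methods. |
| Mannor et al. (2016) | State augmentation for certain coupled uncertainty sets | Corollary 4(c) limits what small augmentations can achieve statistically. |
| Laidlaw et al. (2025) | Occupancy regularization can outperform action regularization | Shows the usefulness of occupancy information. Theorem 1 quantifies how much feedback offline RL needs. |

Table 2: **Earlier results at the two ends of the tradeoff.**

The new contributions are the feedback model, the matching bounds (3), and the guarantees of Theorems 2 and 3.
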